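# On the Price of Identification for Accelerated First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal gradient algorithm identifies the manifold that contains the solution, while its accelerated version tends to leave this manifold. We ask whether any method can combine the stability of the first with the rate of the second, and show that curvature decides the answer. Consider convex problems on which the proximal gradient iterates stay on a manifold, and methods that evaluate $k$ gradients anywhere but must return a point with the same structure. The optimal worst-case error is of order $1/k^2$ for flat manifolds. It is of order $1/k^{4/3}$ for the nuclear norm and for every separable regularizer with a curved manifold, even when the solution is unique and non-degenerate. For the Euclidean ball it is of order $1/k^{8/5}$. All bounds are tight up to constants.

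**Keywords:** Proximal Gradient · Accelerated Methods · Identification · Oracle Complexity

## 1 Introduction

This paper deals with convex problems

$$\min_x\ F(x):=f(x)+g(x) \tag{1.1}$$

where $f$ is smooth and $g$ is a nonsmooth term that gives the solutions some structure, such as sparsity or low rank. The points that share this structure form a manifold $\mathsf M$. The user wants an approximate solution that is accurate and also lies on $\mathsf M$.

The proximal gradient algorithm reaches accuracy $O(1/k)$ in $k$ iterations, and inertia improves this to the optimal $O(1/k^2)$ [4, 14]. Under a qualifying condition, both versions reach $\mathsf M$ in finite time [11, 12]. This *identification* time can be bounded in terms of margins at the solution [6, 18], and it can be exploited by Newton steps [2].

Bareilles and Iutzeler [1] observed that acceleration and identification interfere. Accelerated iterates may leave a manifold on which the plain iterates stay, especially when it is curved. They proposed to skip the inertial step when structure is at risk. Their methods are more stable in experiments and have an $O(1/k)$ rate. On qualified problems with a unique solution the rate becomes $O(1/k^2)$, with a constant that depends on the unknown number of skipped steps. This leaves a basic question open. Is the loss of structure a defect of inertia, which a better algorithm could remove, or a necessary cost of acceleration?

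Existing negative results do not settle it. Fountoulakis and Martínez-Rubio [7] show that FISTA can activate costly coordinates that the proximal gradient avoids, which concerns one algorithm. Garber [8] rules out acceleration, in the number of proximal calls, when $g$ is available only through a weak proximal oracle. Hamilton and Moitra [10] and Criscitiello and Boumal [5] rule it out for geodesically convex functions on negatively curved spaces. In our setting the space is Euclidean, $g$ is fully known, and the rate $1/k^2$ is always available if structure is given up.

We answer the question by computing the best rate at which structure can be kept. On flat manifolds, structure is free. On curved ones, no algorithm achieves full acceleration, but partial acceleration is always possible and the optimal exponent is $4/3$. For a ball constraint we determine how the rate depends on the radius of curvature.

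Section 2 gives the setting and the results. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Technical proofs are in the appendices.

## 2 Acceleration, Identification, and their Joint Complexity

### 2.1 Proximal Gradient and Acceleration

**Assumption 1.** The function $f$ is convex with an $L$-Lipschitz gradient on a Euclidean space. The function $g$ is proper, convex and lower semi-continuous (lsc). Some minimizer $x^\star$ of $F$ is within distance $R$ of the starting point $x_0$. We write $F^\star=F(x^\star)$.

The proximal gradient iterates are

$$p_0=x_0,\qquad p_{t+1}=\mathbf{prox}_{g/L}\big(p_t-\nabla f(p_t)/L\big). \tag{PG}$$

They satisfy [3, Chap. 10]

$$F(p_t)-F^\star\le \frac{LR^2}{2t},\qquad \|p_t-x^\star\|\le R,\qquad F(p_t)-F(p_{t+1})\ge\frac L2\|p_{t+1}-p_t\|^2. \tag{2.1}$$

Dividing $F$ by $L$, we take $L=1$ in all algorithms and proofs.

We use the following accelerated scheme [19] for minimizing $f+\Psi$ from a point $w$, where $\Psi$ is proper, convex and lsc. Let $\beta_i=i/2$, $\Sigma_i=i(i+1)/4$ and $z_0=\tilde x_0=w$. Writing $f_i$ for the linearization of $f$ at $q_i$, set

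$$\left|\begin{aligned}
q_i&=(\Sigma_{i-1}\tilde x_{i-1}+\beta_iz_{i-1})/\Sigma_i\\
z_i&=\operatorname{argmin}_z\ \tfrac12\|z-w\|^2+\textstyle\sum_{l\le i}\beta_l\,(f_l+\Psi)(z)\\
\tilde x_i&=(\Sigma_{i-1}\tilde x_{i-1}+\beta_iz_i)/\Sigma_i .
\end{aligned}\right. \tag{Accel}$$

Its standard guarantee is recalled, with proof, in Appendix A.

**Lemma 2.1.** *Let $\bar f=\sum_{i\le n}\beta_if_i/\Sigma_n$, an affine minorant of $f$. For every $z$,*
$$(f+\Psi)(\tilde x_n)\le(\bar f+\Psi)(z)+2\|z-w\|^2/n^2 .$$

### 2.2 Structure-preserving methods

A *structure* is a pair $(g,\mathsf M)$ with $\mathsf M\subset\operatorname{dom}g$. An instance $(f,x_0)$ satisfying Assumption 1 is *identified* if $p_t\in\mathsf M$ for all $t\ge0$. This is the situation once the proximal gradient has reached its final manifold.

A *structure-preserving method* knows $g$, $\mathsf M$, $x_0$, $L$ and $R$. It evaluates $(f,\nabla f)$ at $k$ adaptively chosen points, which need not lie on $\mathsf M$. It must return a point $\hat x$ in the closure $\overline{\mathsf M}$. For a family $\mathcal S$ of structures, the optimal error is

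$$\mathcal E_k(\mathcal S)=\sup_{(g,\mathsf M)\in\mathcal S}\ \ \inf_{\text{deterministic methods}}\ \ \sup_{\text{identified instances}}\ F(\hat x)-F^\star .$$

The proximal gradient shows that $\mathcal E_k\le LR^2/(2k)$.

We call an instance *qualified* if it has the two properties below.

- There is $\mu>0$ with $F(x)-F^\star\ge\mu\|x-x^\star\|^2$ for all $x$.
- The non-degeneracy condition $-\nabla f(x^\star)\in\operatorname{ri}\partial g(x^\star)$ holds.

When $g$ is partly smooth relative to $\mathsf M$, these give the uniqueness, the error bound and the qualifying condition assumed in [1]; see [1, App. A].

### 2.3 Flat versus curved manifolds

**Assumption 2.** $\mathsf M_0$ is a connected $C^2$ submanifold of $\mathbb R^q$. The function $g_0$ is proper, convex and lsc, and has a subgradient at every point of $\mathsf M_0$.

The *separable family* generated by $(g_0,\mathsf M_0)$ consists of the structures

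$$g(w,y_1,\dots,y_m)=\lambda\sum_{i=1}^m g_0(y_i/\alpha),\qquad \mathsf M=\mathbb R^{m'}\times(\alpha\mathsf M_0)^m ,$$

for all $m,m'$ and all $\lambda,\alpha>0$. The variables $w$ are unpenalized, and $\lambda,\alpha$ only fix the units. We call a manifold *flat* if its closure is convex, as for sparsity patterns and faces of polyhedra. We call it *curved* otherwise. The symbol $\asymp$ means equality up to constants that do not depend on $k$, $L$, $R$, or the radius $r$ below.

**Theorem 2.2 (Dichotomy).** *Under Assumption 2, the separable family satisfies*
$$\mathcal E_k\asymp\frac{LR^2}{k^2}\quad\text{if }\mathsf M_0\text{ is flat},\qquad\qquad \mathcal E_k\asymp\frac{LR^2}{k^{4/3}}\quad\text{if }\mathsf M_0\text{ is curved}.$$
*The upper bound $O(LR^2/k^{4/3})$ holds for every structure, separable or not, with an absolute constant.*

**Theorem 2.3 (Rank).** *For the family where $g=\lambda\|\cdot\|_*$ is a multiple of the nuclear norm and $\mathsf M$ is the set of matrices of a given rank, $\mathcal E_k\asymp LR^2/k^{4/3}$.*

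In both theorems, the $k^{-4/3}$ lower bound holds on qualified instances. It also holds for randomized methods, with probability at least $1/2$.

**Theorem 2.4 (Radius of curvature).** *Consider the family where $g$ is the indicator of the constraint $\|y\|\le r$ on a block $y$ of the variables, and $\mathsf M=\{\|y\|=r\}$. Then*
$$\mathcal E_k\asymp\frac{LR^2}{k^2}+L\min\Big\{r^2,\ \Big(\frac Rr\Big)^{2/5}\frac{R^2}{k^{8/5}}\Big\}.$$
*If all the variables are constrained and $R=2r$, then $\mathcal E_k\asymp Lr^2/k^{8/5}$.*

The sphere thus behaves like a flat manifold when $r\ge Rk$. The worst rate $k^{-4/3}$ occurs at $r=Rk^{-2/3}$.

**Remark 2.5.** Suppose that a method has a uniform $O(LR^2/k^2)$ guarantee. For every large $k$, there is then a qualified nuclear norm problem on which its $k$-th iterate has too large a rank, although every proximal gradient iterate has the optimal rank. No test or restart rule can prevent this. There is no conflict with [1], where the constants depend on the instance.

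**Remark 2.6.** As usual in oracle complexity, the dimension of the hard instances grows with $k$, here polynomially. Their growth constants and non-degeneracy margins are positive but very small. With a fixed growth constant, the proximal gradient would converge linearly.

## 3 Structure-preserving Acceleration

The algorithm approximates $p_T$ for some $T$ much larger than the budget, and then returns to the manifold.

### 3.1 Long proximal gradient steps

A proximal point step of length $h$ can replace $h$ proximal gradient steps. The next lemma, proved in Appendix A, adapts the error estimates of [15, 16] for the implicit Euler scheme.

**Lemma 3.1.** *Let $t\ge2$ be even, $h\ge1$ an integer, and $\rho=2R/t$. Set $y_{-1}=y_0=p_t$ and $y_{j+1}=\mathbf{prox}_{hF}(y_j)$. Then*
$$\|y_j-p_{t+jh}\|\le\sqrt2\,h\rho\quad(j\ge0),\qquad\quad \sum_{j\ge0}\|y_{j+1}-2y_j+y_{j-1}\|^2\le2h^2\rho^2 .$$

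We compute these steps inexactly, with a relative error in the spirit of [17]. Given $x$ and $w$, run $n=\lceil\sqrt{128h}\rceil$ iterations of (Accel) from $w$, with $\Psi=g+\|\cdot-x\|^2/(2h)$. Then set
$$\mathrm{Long}_h(x,w)=\mathbf{prox}_{hg}(x-h\nabla\bar f),$$
where $\nabla\bar f$ is the weighted average of the gradients computed.

**Lemma 3.2.** *Let $x^+=\mathrm{Long}_h(x,w)$ and $y^+=\mathbf{prox}_{hF}(y)$. With $e=x-y$ and $e^+=x^+-y^+$,*
$$\|e^+\|^2+\tfrac12\|e^+-e\|^2\le\|e\|^2+\tfrac1{16}\|x^+-w\|^2 .$$

*Proof.* The vector $v=(x-x^+)/h$ is a subgradient of $\bar f+g$ at $x^+$. Let $\ell\le\bar f+g\le F$ be the corresponding affine minorant. Put $\varepsilon=(F-\ell)(\tilde x_n)\ge0$ and $\delta=\tilde x_n-x^+$. Lemma 2.1 at $z=x^+$ gives
$$\varepsilon+\|\delta\|^2/(2h)\le\|x^+-w\|^2/(64h).$$
Since $\xi=(y-y^+)/h\in\partial F(y^+)$, we have $\langle v-\xi,\tilde x_n-y^+\rangle\ge-\varepsilon$, that is, $\langle e-e^+,e^++\delta\rangle\ge-h\varepsilon$. Hence
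$$\|e\|^2\ge\|e^+\|^2+\|e-e^+\|^2-2h\varepsilon-2\langle e-e^+,\delta\rangle\ge\|e^+\|^2+\tfrac12\|e-e^+\|^2-2h\varepsilon-2\|\delta\|^2 .$$
Finally, $2h\varepsilon+2\|\delta\|^2\le\|x^+-w\|^2/16$. ∎

Let $k$ and $T$ be powers of $4$ with $4\le k\le T\le k^2$. The algorithm is as follows.

1. Perform $k$ steps of (PG).
2. For $t=k,4k,\dots,T/4$, set $h=t^{3/2}T^{1/2}/k^2$ and let $u_{-1}=u_0$ be the current point. Perform $3t/h$ steps
$$u_{j+1}=\mathrm{Long}_h(u_j,\,2u_j-u_{j-1}).$$
3. Call the last point $\hat p$.

Both $h$ and $t/h$ are positive integers. Extrapolation between long steps serves only as a warm start.

**Proposition 3.3.** *The algorithm uses at most $96k$ gradients, and $\|\hat p-p_T\|\le4RT/k^2$.*

*Proof.* Phase $t$ uses at most $(3t/h)\,13\sqrt h=39k(t/T)^{1/4}$ gradients. These numbers sum to less than $95k$.

Fix a phase. Take $y_j$ from Lemma 3.1, and let $e_j=u_j-y_j$ and $J=3t/h$. Since $e_{-1}=e_0$,
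$$\sum_{j<J}\|u_{j+1}-2u_j+u_{j-1}\|^2\le4h^2\rho^2+8\sum_{j<J}\|e_{j+1}-e_j\|^2 .$$
Summing Lemma 3.2 therefore gives $\|e_J\|^2\le\|e_0\|^2+h^2\rho^2/4$. With Lemma 3.1,
$$\|u_J-p_{4t}\|\le\|u_0-p_t\|+2h\rho=\|u_0-p_t\|+4R\sqrt{tT}/k^2 .$$
The initial error is zero, and summing over the phases gives the claim. ∎

### 3.2 Returning to the manifold

Let $Q(z)=f(\hat p)+\langle\nabla f(\hat p),z-\hat p\rangle+\frac12\|z-\hat p\|^2+g(z)$, and let $z_{\mathsf M}$ minimize $Q$ over $\overline{\mathsf M}$. For the nuclear norm, this takes one truncated singular value decomposition.

**Theorem 3.4.** *Let Assumption 1 hold, and take $k=4^{3i}$ and $T=k^{4/3}$ with $i\ge1$. For every set $\mathsf M$ containing $p_T$,*
$$F(z_{\mathsf M})-F^\star\le9LR^2/k^{4/3}.$$

*Proof.* We have $F\le Q\le F+\frac12\|\cdot-\hat p\|^2$. By (2.1) and Proposition 3.3,
$$F(z_{\mathsf M})\le Q(z_{\mathsf M})\le Q(p_T)\le F^\star+\frac{R^2}{2T}+\frac{8R^2T^2}{k^4}\le F^\star+\frac{9R^2}{T}.\qquad∎$$

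**Remark 3.5.** The manifold need not be known in advance. Among candidate manifolds, accept those with $Q(z_{\mathsf M})\le\min Q+9R^2/T$, and return the most structured accepted point. Every manifold containing $p_T$ is accepted, and every accepted point has error at most $18R^2/T$. So on *any* convex problem, $O(k)$ gradients give a point at least as structured as $p_T$, with the same error bound up to a constant.

*Proof of the upper bounds in Theorems 2.2 and 2.3.* Rounding the budget to a suitable power of $4$ only changes constants, and for bounded budgets we can return $p_1$. Theorem 3.4 then gives the bound $O(k^{-4/3})$.

If $\overline{\mathsf M}$ is convex, apply Lemma 2.1 with $\Psi=g+\iota_{\overline{\mathsf M}}$, $w=x_0$ and $z=p_{k^2}$, where $\iota$ denotes an indicator function. The error is at most $9R^2/k^2$. ∎

*Proof of the upper bounds in Theorem 2.4.* Let $x$ be feasible, with block $y$ and error $\varepsilon=f(x)-F^\star$. Let $x'$ be obtained by moving $y$ radially to the sphere, over the distance $\delta=r-\|y\|$. We claim that
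$$f(x')-F^\star\le3\varepsilon+\delta^2. \tag{3.1}$$
Indeed, $\nabla f(x^\star)=(0,-\mu y^\star)$, where $\mu\ge0$ and $\mu=0$ unless $\|y^\star\|=r$. Smoothness and convexity give
$$\varepsilon\ge\mu\big(r^2-\langle y^\star,y\rangle\big)+\tfrac12\|\nabla f(x)-\nabla f(x^\star)\|^2 .$$
The term $\langle\nabla f(x^\star),x'-x\rangle$ is nonpositive if $\langle y^\star,y\rangle>0$, and is at most $\mu r^2\le\varepsilon$ otherwise. Also, $\langle\nabla f(x)-\nabla f(x^\star),x'-x\rangle\le\varepsilon+\delta^2/2$. The descent lemma yields (3.1).

Running (Accel) on the feasible set and using $\delta\le r$ gives the bound $O(R^2/k^2+r^2)$. This is the required bound when $\kappa:=R/r\ge k^{2/3}$.

When $\kappa\le k^{2/3}$, compute $\hat p$ with $T\asymp\min\{k^2,k^{8/5}\kappa^{-2/5}\}$, and let $e=4RT/k^2$. Let $y^\circ$ be a point of the sphere nearest to the block of $\hat p$. It is within $2e$ of the block of $p_T$. So $p_T$ belongs to the convex set
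$$\{\|y\|\le r,\ \langle y^\circ,y\rangle\ge r^2-2e^2\}.$$
Run $k$ iterations of (Accel) on this set from $x_0$. By Lemma 2.1 with $z=p_T$, the result has $\varepsilon=O(R^2/T)$. It also has $\delta\le2e^2/r$. By (3.1), the final error is $O(R^2/T+R^2\kappa^2T^4/k^8)$, as required. ∎

## 4 Lower Bounds

Replacing $F$ by $\lambda F(\cdot/\alpha)$ rescales the proximal gradient iterates and preserves the ratios $(F-F^\star)/(LR^2)$ and $R/r$. It therefore suffices to build instances with $L=1$ and one convenient value of $R$.

In our instance a *clock* variable $s$ advances by about one unit per iteration, through $N$ windows. During window $j$, the blocks of a group $y_j$ slide along an arc of the manifold, each toward a randomly chosen end. A method that skips the window can place these blocks at the average of the two ends. This costs nothing in function value, but the average is off the manifold. Learning the correct ends takes $K$ evaluations inside the window.

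Each window is protected by a max-type chain of Nemirovski and Yudin [13]. We smooth it as in [9] and use random directions as in [20].

### 4.1 The hard function

Fix a $C^2$ arc $\Gamma:[-1,1]\to\mathbb R^q$ with $\|\Gamma'\|,\|\Gamma''\|\le1$, and let $\bar\Gamma=(\Gamma(1)+\Gamma(-1))/2$. Fix $\eta\in(0,1/4]$ and positive integers $N,K,k$ with $K\ge3/\eta^2$ and $k\le\eta NK$. Let $n\ge CK^3\log(NK)$, with $C$ a large absolute constant. Set
$$h=64K^2,\quad S=30Nh,\quad H=\frac{h^2}{48S},\quad \omega=\sqrt{\frac{Hh}{4K}},\quad a=\frac H\omega,\quad d=\frac{\sqrt{Hh}}{10},\quad\alpha=\frac d{\sqrt n}.$$
Direct computation gives
$$\frac Hh=\frac1{1440N},\quad 8a^2=\frac H{2K},\quad Nd^2=\frac{h^2}{144000},\quad \frac{8a}d=\frac{5}{2K^{3/2}}\le\eta^2,\quad \max\Big\{\frac{8H}h,\frac H{24d}\Big\}\le a\le\frac h3. \tag{4.1}$$

**Variables and keys.** The variable is $x=(s,\zeta,(w_{ji}),(y_j))$ for $1\le j\le N$ and $1\le i\le K$. Here $s,\zeta\in\mathbb R$, $w_{ji}\in\mathbb R^n$ and $y_j\in(\mathbb R^q)^n$. The *keys* $e_{ji}\in\{\pm n^{-1/2}\}^n$ and $\sigma_j\in\{\pm1\}^n$ are independent and uniform.

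We also fix a concave $C^1$ function $Z:[0,S]\to[0,\infty)$ with $-\frac12\le Z'\le0$, which does not depend on the keys. It is zero except in the proof of Theorem 2.4.

**The path.** The windows are $I_j=[\tau_j,\tau_j+5h]$ with $\tau_j=10(N+j-1)h$. They lie in $[S/3,2S/3]$ and are $5h$ apart.

Let $\theta(\tau)=10\tau^3-15\tau^4+6\tau^5$ on $[0,1]$, extended by constants. It is $C^2$ and nondecreasing, with $\theta'\le2$ and $|\theta''|\le6$. With $\theta_j(s)=\theta((s-\tau_j)/h-1)$, define
$$W_{ji}(s)=\omega\Big(\theta_j(s)-\frac i{2K}\Big)_+,\qquad Y_j(s)=\alpha\Big(\Gamma\big(\sigma_{jl}\,\theta_j(s-2h)\big)\Big)_{l\le n},$$
$$P(s)=\big(s,\ Z(s),\ (W_{ji}(s)e_{ji}),\ (Y_j(s))\big).$$
The $W_{ji}$ vary only on the *ramp* $[\tau_j+h,\tau_j+2h]$, and $Y_j$ varies only on the ramp $[\tau_j+3h,\tau_j+4h]$. The point $P(0)$ does not depend on the keys, and $\|P(S)-P(0)\|\le\frac32S$.

Let $\bar y=\alpha(\bar\Gamma,\dots,\bar\Gamma)$ and $b_j=Y_j(S)-\bar y=\frac\alpha2\big(\sigma_{jl}(\Gamma(1)-\Gamma(-1))\big)_l$. Then
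$$\|Y_j-\bar y\|\le d,\qquad\|Y_j'\|\le2d/h,\qquad\|Y_j''\|\le10d/h^2 .$$

**The domain.** Let $\Omega_j$ be the convex hull of the ball $\mathcal B(\bar y,\eta d)$ and the point $\bar y+2b_j$. Define the compact convex set
$$D=\big\{0\le s\le S,\ \ 0\le\zeta\le Z(s),\ \ \|w_{ji}\|\le W_{ji}(S),\ \ \operatorname{dist}(y_j,\Omega_j)\le3d(1-s/S)\big\}.$$
On $D$ we have $\|y_j-\bar y\|\le5d$.

The point $P(s)$ lies in $D$, and it stays there if each $y_j$ moves by at most $\eta d/2$. For $s\le2S/3$, this follows from $\|Y_j-\bar y\|\le d$. For $s\ge2S/3$, it follows from $\mathcal B(\bar y+b_j,\eta d/2)\subset\Omega_j$.

**The function.** Let $\psi(s)=-s+s^2/(4S)$ and $\pi_j(s)=3H\operatorname{dist}(s,I_j)^2/h^2$. Define the *pieces*
$$A_{ji}(x)=H\Big(\theta_j(s)-\frac i{2K}\Big)-a\langle e_{ji},w_{ji}\rangle-\pi_j(s),\qquad B_j(x)=\frac H{24d}\|y_j-Y_j(s)\|-\pi_j(s),$$
and set
$$\varphi(x)=\psi(s)+\max_{j,i}\{0,A_{ji}(x),B_j(x)\}+\iota_D(x).$$

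The function $\varphi-s^2/(8S)$ is convex. Indeed, each piece is a supremum of functions of the form "linear plus a function of $s$". These functions of $s$ have Lipschitz derivatives, with second derivative at least $-12H/h^2=-1/(4S)$ almost everywhere, while $\psi''=1/(2S)$.

Let $f$ be the Moreau envelope of $\varphi$:
$$f(x)=\min_u\ \varphi(u)+\tfrac12\|x-u\|^2 .$$
It is convex with a $1$-Lipschitz gradient, and $x-\nabla f(x)=\mathbf{prox}_\varphi(x)$. All pieces are nonpositive along $P$, so $P(S)$ minimizes $\varphi$ and $f$. We write $\Delta(x)=f(x)-\psi(S)$ for the error.

### 4.2 The gradient iterates follow the path

**Lemma 4.1.** *The gradient iterates for $f$ started from $P(0)$ are of the form $P(s_t)$, with $\min\{s_t+\frac13,S\}\le s_{t+1}\le\min\{s_t+2,S\}$.*

*Proof.* Suppose that the current iterate is $P(s_t)$. For $s_t\le s'\le\min\{s_t+2,S\}$, let
$$E(s')=Z'(s')\big(Z(s')-Z(s_t)\big)+\sum_{j,i}\omega\theta_j'(s')\big(W_{ji}(s')-W_{ji}(s_t)\big)+\sum_j\big\langle Y_j'(s'),Y_j(s')-Y_j(s_t)\big\rangle .$$
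The interval $[s_t,s']$ meets at most one ramp, and in that case it lies in the corresponding window $I_j$. Hence $|E(s')|\le(\frac14+\frac Hh)(s'-s_t)\le\frac12(s'-s_t)$.

We define a function $G$ according to three cases.

- If the interval meets the first ramp of $I_j$, let $G=\sum_i\mu_iA_{ji}$ with $\mu_i=(W_{ji}(s')-W_{ji}(s_t))/a\ge0$. Then $\sum_i\mu_i\le4K\omega/(ha)=1$, and $A_{ji}(P(s'))=0$ whenever $\mu_i>0$.
- If it meets the second ramp, let $G(x)=\langle Y_j(s_t)-Y_j(s'),\,y_j-Y_j(s)\rangle-\pi_j(s)$. Then $G\le B_j$, because $\|Y_j(s_t)-Y_j(s')\|\le4d/h\le H/(24d)$.
- Otherwise, let $G=0$.

In each case $\psi+G$ is a differentiable convex minorant of $\varphi$ that touches it at $P(s')$. To its gradient, add $Z(s_t)-Z(s')\ge0$ times the gradient of the active constraint $\zeta-Z(s)\le0$. The result is a subgradient of $\varphi$ at $P(s')$. Its $s$-coordinate is $\psi'(s')+E(s')$, and its other coordinates are those of $P(s_t)-P(s')$.

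Thus $P(s')=\mathbf{prox}_\varphi(P(s_t))$ whenever $\Phi(s'):=s'-s_t+\psi'(s')+E(s')$ vanishes. The same holds if $s'=S$ and $\Phi(S)\le0$, by the constraint $s\le S$. Since $-1\le\psi'\le-\frac12$, the continuous function $\Phi$ is negative for $s'<s_t+\frac13$, and it is nonnegative at $s_t+2$ if $s_t+2\le S$. The intermediate value theorem concludes the proof. ∎

### 4.3 What a method can learn

**Lemma 4.2.** *Consider any randomized method that evaluates $(f,\nabla f)$ at $k$ points. With probability at least $3/4$, its output $\hat x$ satisfies the following alternative.*

> **(A)** *Either $\Delta(\hat x)\ge\eta S/6$, or there is $u\in D$ such that $\|\hat x-u\|^2\le2\Delta(\hat x)$, $s(u)\ge2S/3$, and $\|y_j(u)-\bar y\|\le2\eta d$ for at least $(1-\eta)N$ indices $j$.*

*Proof.* We run the method against a simulated oracle that reveals the keys gradually. The output is treated as one more query. The keys $e_{j1},\dots,e_{jK}$ of a window are revealed in this order, and $\sigma_j$ is revealed together with $e_{jK}$. The window is *closed* until then and *open* afterwards. During a query, these words refer to the state just before it.

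*Step 1: the simulated oracle.* Let $D'\subset D$ be defined like $D$, with $\mathcal B(\bar y,\eta d)$ in place of $\Omega_j$ for every closed window. Given a query $x$, let $u^0=\mathbf{prox}_{\psi+\iota_{D'}}(x)$. At most one window $j$ satisfies $\operatorname{dist}(s(u^0),I_j)\le2h$.

- If there is none, retain no piece.
- If it is open, retain all its pieces.
- If it is closed, reveal its next key $e_{ji}$. Retain $A_{j1},\dots,A_{ji}$, and also the piece $B_j^0$ obtained from $B_j$ by replacing $Y_j(s)$ with $Y_j(0)$.

The oracle answers with the Moreau envelope of the convex function
$$\varphi'=\psi+\max\{0,\text{retained pieces}\}+\iota_{D'} .$$
This answer depends only on revealed keys.

*Step 2: the good event.* Given the past, the keys still hidden before a query are uniform and $u^0$ is fixed. By Hoeffding's inequality, each of the bounds
$$|\langle e_{ji},w_{ji}(u^0)\rangle|\le a,\qquad|\langle b_j,y_j(u^0)-\bar y\rangle|\le ad$$
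for a hidden key fails with probability at most $2\exp(-n/(512K^3))$. By the choice of $n$, with probability at least $3/4$ they hold for all hidden keys and all $k+1$ queries. We work on this event.

*Step 3: $\varphi=\varphi'$ on $U=\mathcal B(u^0,3a)$.* We first compare the domains. On $U$, a closed window satisfies $\langle2b_j,y_j-\bar y\rangle\le8ad\le\eta^2d^2$. Suppose $\|y_j-\bar y\|>\eta d$, and let $\nu$ be the unit vector along $y_j-\bar y$. Then $\Omega_j$ lies in the half-space $\{\langle\nu,\cdot-\bar y\rangle\le\eta d\}$. So $y_j$ has the same distance to $\Omega_j$ as to $\mathcal B(\bar y,\eta d)$. If $\|y_j-\bar y\|\le\eta d$, both distances vanish. Thus $D\cap U=D'\cap U$.

We now compare the pieces. On $D$,
$$A_{ji}\le2H-\pi_j,\qquad B_j,\,B_j^0\le H/4-\pi_j. \tag{4.2}$$
The pieces of a window are therefore negative when $\operatorname{dist}(s,I_j)\ge h$. This disposes, on $U$, of every window other than the selected one.

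Suppose that the selected window $j$ is closed and that $e_{ji}$ is its next key. On $U$ we have $|\langle e_{ji'},w_{ji'}\rangle|\le4a$ for all $i'\ge i$. For $i'>i$, this gives $A_{ji}-A_{ji'}\ge H/(2K)-8a^2=0$. For $s\le\tau_j+3h$, we have $B_j=B_j^0$. For larger $s$, we have $\theta_j(s)=1$, so
$$A_{ji}\ge H/2-4a^2-\pi_j\ge H/4-\pi_j\ge\max\{B_j,B_j^0\}.$$
The two maxima thus agree on $D\cap U$.

*Step 4: the answers are exact.* By (4.1) and (4.2), the maximum in $\varphi'$ is $2a$-Lipschitz on $D$. Let $u=\mathbf{prox}_{\varphi'}(x)$. Adding the strong convexity inequalities of the problems that define $u$ and $u^0$ gives $\|u-u^0\|^2\le2a\|u-u^0\|$. So $u$ is interior to $U$. By Step 3 it is a local, hence global, minimizer of $\varphi+\frac12\|\cdot-x\|^2$, with the same value. The simulated run therefore coincides with the true run.

*Step 5: the output.* After $k$ queries, at most $k/K\le\eta N$ windows are open. By Step 4, $u=\mathbf{prox}_\varphi(\hat x)$ lies in $D'$, and
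$$\Delta(\hat x)\ge\tfrac12(S-s(u))+\tfrac12\|\hat x-u\|^2 .$$
If $\Delta(\hat x)<\eta S/6$, then $1-s(u)/S<\eta/3$. The definition of $D'$ then gives $\|y_j(u)-\bar y\|\le2\eta d$ for every closed window. ∎

### 4.4 Adding the nonsmooth term

The function $f$ has many minimizers and does not account for $g$. A small perturbation fixes both issues, and it can be hidden from the method. The proof is in Appendix B.

**Lemma 4.3.** *Let $Z=0$. Let $g$ be a proper convex lsc function of $y=(y_j)$, with a subgradient at $(Y_j(s))_j$ for all $s$ and all keys. There are $\lambda>0$ and a random convex function $\tilde f(x,z)$ with a $1$-Lipschitz gradient, where $z\in(\mathbb R^n)^k$, such that $F=\tilde f+\lambda g$ has the following properties.*

1. *The instance started from $(P(0),0)$ is qualified, with $R=2S$. Its proximal gradient iterates are $(P(s_t),z_t)$, with $\|z_t\|\le3$.*
2. *$F(x,z)-F^\star\ge\Delta(x)+\frac12\operatorname{dist}(z,\mathcal B(0,3))^2-1$.*
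3. *For any randomized method with $k$ evaluations of $(\tilde f,\nabla\tilde f)$, the $x$-part of the output satisfies (A) with probability at least $1/2$.*

### 4.5 Proofs of the lower bounds

Below, $c>0$ denotes constants that do not depend on $N$, $K$ or $k$. A bound that holds with probability $1/2$ over the keys and the method's randomness also holds, with that probability, for some fixed keys.

*Proof for Theorem 2.2.* For deterministic methods, unconstrained smooth convex minimization in large dimension has worst-case error at least $cLR^2/k^2$ [13]. Place such a hard function on the unpenalized variables, and add a linear term that keeps the other blocks at rest. This gives the flat case.

Now let $\overline{\mathsf M_0}$ be non-convex. A closed set that contains its midpoints is convex, so two points of $\mathsf M_0$ have a midpoint outside $\overline{\mathsf M_0}$. Join them by a $C^2$ path $\Gamma$ in $\mathsf M_0$. Rescaling $(g_0,\mathsf M_0)$ does not change the family, so we may assume $\|\Gamma'\|,\|\Gamma''\|\le1$. Let $\varrho=\operatorname{dist}(\bar\Gamma,\mathsf M_0)\in(0,1]$ and $\eta=\varrho/4$.

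Apply Lemma 4.3 to $g(y)=\sum_{j,l}g_0(y_{jl}/\alpha)$. The instance is identified and qualified. An output in $\overline{\mathsf M}$ has $\|y_j-\bar y\|\ge\varrho d$ for every $j$. So (A) implies
$$\Delta(\hat x)\ge\min\{\eta S/6,\ \varrho^2Nd^2/16\}.$$

Choose $N=h$. Then $S=30h^2$, and the right-hand side is at least $cS$ by (4.1). The condition $k\le\eta NK$ reads $k\le64\eta K^3$. Take the least $K\ge3/\eta^2$ that satisfies it and gives $cS\ge2$. Then $S=30\cdot64^2K^4=O(k^{4/3})$. By Lemma 4.3, the error is at least
$$\frac{cS}2=\frac{cR^2}{8S}=\Omega\Big(\frac{R^2}{k^{4/3}}\Big).\qquad∎$$

*Proof for Theorem 2.3.* Let $\Gamma(\tau)=\frac12\nu\nu^\top$ with $\nu=(\cos\frac{\pi\tau}4,\sin\frac{\pi\tau}4)$. This arc of rank-one $2\times2$ matrices satisfies the derivative bounds, and $\bar\Gamma=I/4$. Apply Lemma 4.3 with $\eta=1/20$ and with $g$ the sum of the nuclear norms of the $Nn$ blocks of $y$.

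Represent $(x,z)$ by a block-diagonal matrix $X(x,z)$. Its $2\times2$ blocks are those of $y$. Its $1\times1$ blocks are the $m'$ other coordinates, each shifted by $S+\alpha$. They are at least $\alpha$ on $D\times\mathcal B(0,3)$. Every square matrix of this size decomposes as $X=X(x,z)+X_{\rm off}$, where $X_{\rm off}$ vanishes on the blocks. Set
$$F_{\rm mat}(X)=\Big[\tilde f(x,z)-\lambda\,(\text{sum of the }1\times1\text{ blocks})+\tfrac12\|X_{\rm off}\|^2\Big]+\lambda\|X\|_* .$$

The bracket is convex with a $1$-Lipschitz gradient. Deleting $X_{\rm off}$ does not increase the nuclear norm. So $F_{\rm mat}(X)\ge F(x,z)+\frac12\|X_{\rm off}\|^2$, with equality at the matrices $X(P(s_t),z_t)$.

Singular value thresholding acts block by block, so these matrices are the proximal gradient iterates. They all have rank $m'+Nn$. The instance is qualified: quadratic growth follows from the last inequality, and non-degeneracy holds because it holds in every block.

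Let the output $\hat X$ have rank at most $m'+Nn$, and put $\Delta'=F_{\rm mat}(\hat X)-F^\star+1$. In the first case of (A), $\Delta'\ge\eta S/6$. In the second case, replace by $\bar y$ the groups of $u$ that are within $2\eta d$ of it. This shows that $\hat X$ is within $\sqrt{2\Delta'}+2\eta\sqrt Nd$ of a matrix with at least $m'+2(1-\eta)Nn$ singular values of size $\alpha/4$ or more. By the Eckart–Young theorem,
$$\sqrt{2\Delta'}+2\eta\sqrt N\,d\ge\tfrac14\sqrt{1-2\eta}\,\sqrt N\,d .$$
Hence $\Delta'\ge Nd^2/128$. We choose $N$ and $K$ as in the previous proof. ∎

*Proof for Theorem 2.4.* We use $f$ itself, with $\eta=1/500$ and $\Gamma(\tau)=\frac13(\cos\frac{\pi\tau}2,\sin\frac{\pi\tau}2)$. Then $\bar y=0$ and $\|Y_j\|=d/3$. We choose $Z$ so that the path $P$ lies on $\mathsf M$.

- For a constraint on a block, take the block $(\zeta,y)$ and $Z=\sqrt{r^2-Nd^2/9}$. This is possible when $r\ge h$.
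- For a constraint on all the variables, take $Z=\sqrt{r^2-V}$ with $V(s)=s^2+\sum W_{ji}(s)^2+Nd^2/9$. The function $V$ has a Lipschitz derivative, with $V\le2S^2$, $0\le V'\le3S$ and $V''\ge2-3H/h>0$. So $Z$ is admissible when $r\ge4S$.

By Lemma 4.1, the projection is never active and the instance is identified. We take $R=2S$.

In the second case of (A), $\|y(u)\|^2\le(4\eta^2+25\eta)Nd^2\le Nd^2/18$. Moreover $W_{ji}(s(u))=W_{ji}(S)$, because $s(u)\ge2S/3$. By the definition of $D$, the constrained part of $u$ has squared norm at most $r^2-Nd^2/18$. Its distance to the sphere is thus at least $Nd^2/(36r)$. With $\kappa=R/r$, every $\hat x\in\mathsf M$ satisfying (A) has
$$\Delta(\hat x)\ge c\min\Big\{S,\frac{h^4}{r^2}\Big\}\ge cR^2\min\Big\{\frac1{NK^2},\frac{\kappa^2}{N^4}\Big\}.$$

For $1/(2k)\le\kappa\le k^{2/3}$, take $N=\lceil(\kappa k)^{2/5}\rceil\le k$ and $K=\lceil3k/(\eta^2N)\rceil$. Then $N\ge\kappa$, so $r=60Nh/\kappa\ge h$. The bound becomes $cR^2\kappa^{2/5}k^{-8/5}$.

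The remaining cases use that $\mathcal E_k$ is nondecreasing in $R$. For the full ball, take $\kappa=1/2$, which gives $r=4S$. For a block constraint with $\kappa>k^{2/3}$, decrease $R$ to $rk^{2/3}$, which gives the bound $cr^2$. The term $R^2/k^2$ comes from the unconstrained variables, as in the flat case, and it dominates when $\kappa<1/(2k)$. ∎

## 5 Conclusion

The conflict between acceleration and identification observed in [1] is intrinsic on curved manifolds and avoidable on flat ones. When the output must keep the structure found by the proximal gradient, the best general exponent is $4/3$. It lies strictly between those of the proximal gradient and of its accelerated version.

Two questions remain. Our hard functions are not quadratic, so least squares problems may allow better exponents. It would also be useful to know the optimal rate when a lower bound on the non-degeneracy margin is given.

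## Appendix A. Estimates for the (Accelerated) Proximal Gradient

*Proof of Lemma 2.1.* Let $m_i$ be the optimal value of the problem that defines $z_i$, with $m_0=0$. We show by induction that $m_i\ge\Sigma_i(f+\Psi)(\tilde x_i)$. Strong convexity, the induction hypothesis and $f\ge f_i$ give
$$m_i\ge\Sigma_{i-1}(f_i+\Psi)(\tilde x_{i-1})+\beta_i(f_i+\Psi)(z_i)+\tfrac12\|z_i-z_{i-1}\|^2,$$
where the first term is absent for $i=1$. We have $z_i-z_{i-1}=\Sigma_i(\tilde x_i-q_i)/\beta_i$ and $\Sigma_i\ge\beta_i^2$. By convexity and the descent lemma,
$$m_i\ge\Sigma_i\big[(f_i+\Psi)(\tilde x_i)+\tfrac12\|\tilde x_i-q_i\|^2\big]\ge\Sigma_i(f+\Psi)(\tilde x_i).$$
To conclude, bound $m_n$ by the value at $z$ and use $\Sigma_n\ge n^2/4$. ∎

*Proof of Lemma 3.1.* Consider one proximal gradient step with stepsize $\gamma$, for a smooth part $f$ whose gradient is $1/\gamma$-Lipschitz. It reads $x^+=x-\gamma G$, where $G=\nabla f(x)+v^+$ and $v^+\in\partial g(x^+)$. Let $\xi\in\partial F(x)$, and put $\xi^+=\nabla f(x^+)+v^+\in\partial F(x^+)$.

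Let $\ell$ be the sum of the linearization of $f$ at $x$ and the linearization of $g$ at $x^+$ with slope $v^+$. It is an affine minorant of $F$ with slope $G$. By convexity of $g$,
$$0\le(F-\ell)(x)\le\gamma\langle\xi-G,G\rangle\le\tfrac\gamma2\big(\|\xi\|^2-\|G\|^2\big).$$
With $\beta=\langle\nabla f(x^+)-\nabla f(x),x^+-x\rangle$, cocoercivity gives $\|\xi^+\|^2\le\|G\|^2-\beta/\gamma$. Thus
$$0\le(F-\ell)(x^+)\le\beta\le\gamma\big(\|G\|^2-\|\xi^+\|^2\big).$$
In particular $\|\xi^+\|\le\|G\|\le\|\xi\|$. If the segment $[x,x^+]$ is traversed in time $\gamma$, the time integral of the convex function $F-\ell$ is at most $\frac{\gamma^2}2(\|\xi\|^2-\|\xi^+\|^2)$.

Apply this to (PG), and let $\xi_t\in\partial F(p_t)$ be the subgradient it produces. All earlier steps have length at least $\|\xi_t\|$. By (2.1), $\frac t4\|\xi_t\|^2\le F(p_{t/2})-F^\star\le R^2/t$. Hence $\|\xi_t\|\le\rho$.

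The proximal point method is the case $f=0$, $g=F$, $\gamma=h$. Let $X$ and $Y$ be the piecewise linear interpolations of $(p_{t+i})$ and $(y_j)$, with time steps $1$ and $h$. Let $\ell_X,\ell_Y$ be their current minorants, whose slopes are $-\dot X$ and $-\dot Y$. Almost everywhere,
$$\tfrac12\tfrac{d}{d\tau}\|X-Y\|^2=\ell_X(Y)-\ell_X(X)+\ell_Y(X)-\ell_Y(Y)\le(F-\ell_X)(X)+(F-\ell_Y)(Y).$$
Integrating gives $\|X-Y\|^2\le(1+h^2)\rho^2$, which proves the first claim.

For $j\ge1$, firm nonexpansiveness of $\mathbf{prox}_{hF}$ gives
$$\|y_{j+1}-2y_j+y_{j-1}\|^2\le\|y_j-y_{j-1}\|^2-\|y_{j+1}-y_j\|^2 .$$
The second claim follows by summing, since $\|y_1-y_0\|\le h\rho$. ∎

## Appendix B. Proof of Lemma 4.3

Write $Y=(Y_j)_j$. Moving an affine term from $g$ to the smooth part changes neither $F$ nor the iterates. Since $Y(0)$ does not depend on the keys, we may assume that $g\ge0$, $g(Y(0))=0$ and $0\in\operatorname{ri}\partial g(Y(0))$.

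We add a chain that the proximal gradient solves in $O(k)$ steps but that no method solves with $k$ evaluations. The perturbation will be visible only where this chain is solved.

**Step 1: the chain.** Draw new independent uniform keys $e_1,\dots,e_k\in\{\pm n^{-1/2}\}^n$, and let $\epsilon_i=2^{-i}$. Writing $z^i$ for the blocks of $z$, define
$$\chi(z)=\max_{i\le k}\big\{0,\ \epsilon_i(4\epsilon_i-\langle e_i,z^i\rangle)\big\}+\iota_{\{\|z^i\|\le4\epsilon_i\ \forall i\}}(z).$$
Its domain lies in $\mathcal B(0,3)$.

For $\beta\in[0,1]$, let $z(\beta)$ have the blocks $(4\epsilon_i-\beta/\epsilon_i)_+e_i$. Then $z(1)=0$ and $\chi(z(\beta))=\beta$. For $\beta'\le\beta$, put $\mu_i=\|z^i(\beta')-z^i(\beta)\|/\epsilon_i$. We have $\mu_i\le(\beta-\beta')/\epsilon_i^2$. If $\mu_i>0$, then $4\epsilon_i^2>\beta'$ and piece $i$ is active at $z(\beta')$.

By continuity, there is $\beta'$ with $\sum\mu_i=1$, or else $\beta'=0$ has $\sum\mu_i\le1$. For this $\beta'$ we have $z(\beta)-z(\beta')\in\partial\chi(z(\beta'))$, that is, $\mathbf{prox}_\chi(z(\beta))=z(\beta')$. If $\beta'>0$, summing a geometric series gives
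$$\beta-\beta'\ge\tfrac3{16}\max\{\beta',4^{-k}\}.$$
So the level after $t$ steps can be positive only if $(16/19)^{t-1}\ge\frac3{16}4^{-k}$. The proximal iterates $z_t$ started from $0$ are therefore constant, with $\chi(z_t)=0$, for $t\ge t_0:=30k$. By Lemma 4.1, $s_{t_0}\le60k\le S/3$, so $Y(s_t)=Y(0)$ for $t\le t_0$.

**Step 2: no method solves the chain.** Consider any method that evaluates the Moreau envelope of $\chi$ at $k$ points. We claim that, with probability at least $3/4$, all its queries $z$ satisfy
$$\chi(\mathbf{prox}_\chi(z))\ge4^{-k}. \tag{B.1}$$
Answer query $l$ with the envelope of $\chi_l$, the function that keeps only the pieces $i\le l$. Let $\bar z^i$ be the projection of block $i$ of this query on its ball. By Hoeffding's inequality, with probability at least $3/4$ we have $|\langle e_i,\bar z^i\rangle|\le\epsilon_i$ for all $l$ and all $i\ge l$.

The proximal point for $\chi_l$ has block $\bar z^i$ for $i>l$, and its block $l$ is within $\epsilon_l$ of $\bar z^l$. At this point, piece $l$ is at least $2\epsilon_l^2$ and the later pieces are at most $\frac54\epsilon_l^2$. So $\chi=\chi_l$ there. Since $\chi\ge\chi_l$, the answer is exact and (B.1) holds.

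**Step 3: the perturbation.** Let $\varphi_1(x,z)=\varphi(x)+\chi(z)$. Its proximal iterates are $p_t=(P(s_t),z_t)$. Let $T>t_0$ be the first time with $s_T=S$, so that $p_t=p_T$ for $t\ge T$. For $t_0<t\le T+1$, let
$$\ell_t=\varphi_1(p_t)+\langle p_{t-1}-p_t,\cdot-p_t\rangle .$$
This function does not depend on $z$. Since $\varphi-s^2/(8S)$ is convex,
$$\varphi_1\ge\ell_t+\chi(z)+(s-s_t)^2/(8S). \tag{B.2}$$

Choose $v_t\in\operatorname{ri}\partial g(p_t)$, with $v_t=0$ for $t\le t_0$ and $v_t=v_T$ for $t\ge T$. These vectors have only $y$-components. Fix $\vartheta\in(0,4^{-k}/2]$ smaller than all the numbers $(s_t-s_{t'})^2/(8S)$ with $t<t'\le T$. Put $u_t=p_t+\lambda v_t$. For $t_0<t\le T+1$, define
$$\tilde\ell_t=\varphi_1(p_t)+\vartheta+\langle p_{t-1}-u_t,\cdot-u_t\rangle+\mathbf 1_{\{t=T+1\}}\,\tfrac\lambda2\|\cdot-u_T\|^2 .$$
Let $\tilde\varphi=\max\{\varphi_1,\max_t\tilde\ell_t\}$, and let $\tilde f$ be its Moreau envelope.

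As $\lambda\to0$, we have $\tilde\ell_t\to\ell_t+\vartheta$ uniformly on the compact domain of $\varphi_1$. We also have $\varphi_1(u_t)\to\varphi_1(p_t)$, because small moves of $y$ keep $P(s_t)$ in $D$. By (B.2), for small $\lambda$ the maximum that defines $\tilde\varphi(u_t)$ is attained

- by $\varphi_1$ if $t\le t_0$;
- by $\tilde\ell_t$ if $t_0<t<T$;
- by both $\tilde\ell_T$ and $\tilde\ell_{T+1}$ if $t\ge T$.

For small $\lambda$ we also have $\lambda g(p_T)\le\frac12$, and
$$\tilde\ell_t\le\varphi_1-\chi+2\vartheta\quad\text{on }\operatorname{dom}\varphi_1. \tag{B.3}$$
The keys take finitely many values, so one $\lambda$ works for all of them.

**Step 4: the three properties.** By Step 3, $p_{t-1}-u_t\in\partial\tilde\varphi(u_t)$ for all $t\ge1$. Hence $p_{t-1}-\nabla\tilde f(p_{t-1})=u_t$. Since $\mathbf{prox}_{\lambda g}(u_t)=p_t$, the proximal gradient iterates are the $p_t$. Moreover $-\nabla\tilde f(p_T)=\lambda v_T\in\operatorname{ri}\partial(\lambda g)(p_T)$.

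The envelope of $\tilde\ell_{T+1}$ is a quadratic with Hessian $\frac\lambda{1+\lambda}I$. It lies below $\tilde f$ and touches it at $p_T$. Adding the subgradient inequality for $\lambda g$ gives
$$F\ge F(p_T)+\frac{\lambda}{2(1+\lambda)}\|\cdot-p_T\|^2 .$$
Also, $\|p_T-p_0\|\le\frac32S+3\le2S$. This proves property 1.

Since $\tilde\varphi\ge\varphi_1$ and $g\ge0$, we have $F(x,z)\ge f(x)+\frac12\operatorname{dist}(z,\mathcal B(0,3))^2$. By (B.3), $F^\star\le\tilde\varphi(p_T)+\lambda g(p_T)\le\psi(S)+1$. This proves property 2.

Finally, run the given method on the envelope of $\varphi_1$, which is the sum of $f$ and the envelope of $\chi$. The two sets of keys are independent. Lemma 4.2 and Step 2 therefore both apply, each treating the other keys as internal randomness of the method. With probability at least $1/2$, the output satisfies (A) and all queries satisfy (B.1). By (B.3), $\tilde\varphi=\varphi_1$ at the proximal points of these queries. Since $\tilde\varphi\ge\varphi_1$, the function $\tilde f$ gives the same answers, and hence the same output. This proves property 3. ∎
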